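\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\underline{\emph{#1}}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{More examples can hurt: capacity of the Hopfield-Hebbian dynamics\\ with scarce correlated data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

A Hebbian network of $n$ neurons is trained on $M$ noisy examples, of quality $r$, of each of $\alpha n$ archetypes. The best estimate of an archetype is the majority vote of its examples. We ask which number of examples makes this estimate hardest to store. For odd $M$ with $1\ll M\ll r^{-2}$, we prove that the largest load $\alpha$ up to which an energy barrier confines the majority vote within distance $\delta\le 1/4$ is
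\[
(1+o(1))\max\Big\{\frac{A_b}{M^2},\ \frac{\sin^2(2\pi\delta)}{6\pi}\,M^2r^6\Big\},\qquad A_b\approx0.0660 .
\]
The capacity therefore falls and then rises as examples are added. For small $r$, its minimum over all odd $M$ is of order $r^3$ and is reached at $M\asymp r^{-3/2}$. We find both constants.

The decline also occurs for the dynamics itself. For $1\ll M\ll r^{-4/3}$, the random sequential dynamics started at the majority vote has a sharp threshold at $\alpha=A_d/M^2$, with $A_d\approx0.0695$. Both $A_b$ and $A_d$ come from one theta-type series. At $r=0$ they give the critical loads of the large mixture states of the classical Hopfield model.

\medskip\noindent{\bf Index Terms: Hopfield-Hebbian dynamics; Associative memory capacity; Majority vote; Mixture states}.

\section{Introduction}

A Hopfield network \cite{Hop} stores binary patterns near minima of a quadratic energy and retrieves them by descent. If it sees only corrupted examples of the patterns, each new example adds information about its own class and adds crosstalk to every other class. We determine how these two effects balance when the data are scarce. We first recall what is known.

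\subsection{Prior work and contextualization}

\head{Independent patterns:} The replica prediction for the capacity is $\alpha\approx0.138$ \cite{AGS}. Newman \cite{New} proved that energy barriers surround the patterns at small positive load, and his constant was improved in \cite{Lou,Tal}. The limiting free energy has recently been identified \cite{Ali}. It describes equilibrium, whereas the states studied here are metastable.

\head{Mixture states:} The majority vote of an odd number of stored patterns is a spurious memory. Such states were studied by replica methods in \cite{AGS}. They keep a barrier at sufficiently small positive load \cite{New}, and Gayrard \cite{Gay} shows that a large family of them are exact fixed points with order $n/\log n$ stored patterns. We know of no matching upper and lower bounds on the load at which they disappear.

\head{Archetype/example patterns:} Fontanari \cite{Fon} recognized, in a replica calculation, that mixtures of examples are how a network represents an archetype. A dynamical mean-field theory for a fixed number of examples appears in \cite{CK}. Agliari, Duarte Mour\~ao, Fachechi and Vivo \cite{AMFV} link generalization to a splitting of the Hebbian spectrum. For $1\ll M\ll r^{-2}$ their threshold is $\alpha\sim Mr^4$, which increases with $M$. Our starting point is the capacity estimate $\alpha_c(M,r)$ that Stojnic \cite{Sto} derives by random duality and tests at $\alpha M=2$. There, the examples of the target class are replaced by a signal of strength $Mr^2$ along the archetype. The question below arises when one keeps these examples as they are and lets $Mr^2$ be small.

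\subsection{Our contributions}

We measure retrieval against the majority vote, which is Bayes optimal, and ask for the \emph{worst} number of examples. Theorem \ref{thm:1} gives the capacity, with its constants, throughout the range $1\ll M\ll r^{-2}$. Corollary \ref{cor:1} locates its minimum. Theorem \ref{thm:2} gives a sharp threshold for the sequential dynamics.

The two branches of the capacity have different causes. With few examples, the vote is stable only because an odd number of voters cannot tie. The landscape around it is then a periodic potential whose period shrinks with $M$. With more examples, the class structure takes over, and the cheapest exit is a rotation toward the vote of another class. When $M\ll r^{-4/3}$, the first mechanism keeps the optimal estimate stable far above the spectral threshold $Mr^4$.

All our loads satisfy $\alpha M\to0$, so the results do not conflict with the simulations in \cite{Sto}. We work in the space of overlaps, a standard device \cite{BG}, and we borrow a step from Haagerup's proof of Khintchine's inequality \cite{Haa}. No replica ansatz or Gaussian replacement of the patterns is assumed.

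\section{Mathematical preliminaries}

Let $M$ be odd, $r\in[0,1]$, $m=\lfloor\alpha n\rfloor$ and $d=mM$. Define $v\in\{\pm1\}^d$ by
\[
v_{ik}=\xi_i\eta_{ik},\qquad \P(\xi_i=\pm1)=\tfrac12,\qquad \P(\eta_{ik}=\pm1)=\tfrac{1\pm r}2,\qquad i\le m,\ k\le M,
\]
with all $\xi_i,\eta_{ik}$ independent. The noise is thus independent across classes, as in \cite{AMFV} and in the covariance calculation of \cite{Sto}. Neuron $j$ receives an independent copy $v^j$ of $v$. For $x\in\{\pm1\}^n$ put
\[
a(x)=\frac1n\sum_jx_jv^j,\qquad H(x)=\frac12|a(x)|^2,\qquad h_j(x)=\ip{a(x)}{v^j}-\frac dn\,x_j .
\]
The Hopfield energy is a positive multiple of $-H$, and flipping $x_j$ changes $H$ by $-2x_jh_j/n$. In the \emph{sequential dynamics}, each neuron has a Poisson clock of rate one and flips at a ring if $x_jh_j<0$.

Let $e_i$ be the unit vector with entries $M^{-1/2}$ on class $i$, and let $\cE$ be the span of the $e_i$. Write $a=a_\parallel+a_\perp$ with $a_\parallel\in\cE$ and $a_\perp\perp\cE$. We use throughout
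\[
\theta=Mr^2,\quad \gamma=\alpha M,\quad e=e_1,\quad Y=\ip ev,\quad \mu=\E|Y|,\quad s=\frac{\mu}{\sqrt M},\quad z=\frac{\sqrt\gamma}{s},\quad \mu_0=\sqrt{\frac2\pi}.
\]
Conditioning on the $\xi_i$ and applying Hoeffding's lemma gives $\E e^{\ip uv}\le e^{(1+\theta)|u|^2/2}$. The letter $Z$ denotes an independent standard normal, and $\dist(x,x')$ is the fraction of sites at which $x$ and $x'$ differ.

\subsection{Basin of attraction and dynamics capacity}

Let $N_j=\sum_kv^j_{1k}$. Given the labelled examples, the $j$th bit of the first archetype has posterior mean $\tanh(N_j\operatorname{artanh}r)$. Hence the \emph{majority vote} $\hat x_j=\sgn N_j$ maximizes the expected overlap with the archetype. For large $M$ and small $\theta$ this overlap is about $\sqrt{2\theta/\pi}$.

Let $\cC_\eps$ be the set of states that can be reached from $\hat x$ by single flips while keeping $H\ge H(\hat x)-\eps$. Fix a tolerance $\delta\in(0,1/2)$. We say that $(M,r,\alpha)$ \emph{has a basin} if, for some $\eps>0$,
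\[
\P\big(\dist(x,\hat x)\le\delta\ \text{ for all }x\in\cC_\eps\big)\longrightarrow1\qquad(n\to\infty).
\]
This is Newman's energy barrier, with no restriction on its shape. It confines the dynamics for all time, under any order of updates. The capacity is
\[
\alpha_c(M,r)=\sup\{\alpha_0:\ (M,r,\alpha)\text{ has a basin for all }\alpha\in(0,\alpha_0)\}.
\]

The limit $n\to\infty$ is always taken first. Both ``w.h.p.'' and $o_n(1)$ refer to it. The symbols $o(1)$ and $\sim$ refer to a sequence of triples $(M,r,\alpha)$. An estimate containing $o(1)$ holds w.h.p.\ for each late member of the sequence, with a deterministic error that vanishes along the sequence. We call a sequence \emph{scarce} if $M\to\infty$, $\theta\to0$ and $\gamma\to0$. Along such a sequence $\mu\to\mu_0$, so $z^2\sim\frac\pi2\alpha M^2$.

\subsection{Overlap formulation}

Let $\P_n$ be the empirical law of $v^1,\dots,v^n$, and set
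\[
F(a)=\E|\ip av|,\qquad F_n(a)=\frac1n\sum_j|\ip a{v^j}|=\max_x\ip a{a(x)},\qquad G_n(a)=F_n(a)-\frac12|a|^2 .
\]
For a unit vector $b$ we have $\max_{t\ge0}G_n(tb)=F_n(b)^2/2$.

\begin{lemma}\label{lem:path}
(a) Let $\Omega$ be open, $a(x^0)\in\Omega$ and $\eps>2d/n^2$. If $G_n\le H(x^0)-2\eps$ on $\partial\Omega$, then $a(x)\in\Omega$ along every single-flip path from $x^0$ on which $H\ge H(x^0)-\eps$.

(b) Let $(b^t)_{0\le t\le1}$ be a continuous path of unit vectors with $b^0=a(\hat x)/|a(\hat x)|$ and $F_n(b^t)\ge|a(\hat x)|$. Then $\cC_0$ contains every maximizer of $\ip{b^1}{a(x)}$.

(c) For all $x$, $b$ and $t>0$, the fraction of sites with $x_j\ne\sgn\ip b{v^j}$ is at most
\[
\P_n(|\ip bv|\le t)+\big(F_n(b)-\ip b{a(x)}\big)/(2t).
\]
\end{lemma}

\begin{proof}
For (a), note that $G_n(a)\ge H(x)-|a-a(x)|^2/2$ and that a flip moves $a(x)$ by $2\sqrt d/n$. So the segment traced by a flip cannot meet $\partial\Omega$.

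For (b), the set $\{x:\ip{b^t}{a(x)}\ge|a(\hat x)|\}$ is a nonempty intersection of the cube with a half-space, so it is connected. It lies in $\{H\ge H(\hat x)\}$. For each component of the latter set, the times at which the former lies in that component form a closed set. These closed sets partition $[0,1]$, so only the component of $\hat x$ occurs.

For (c), each disagreeing site contributes $2|\ip b{v^j}|/n$ to $F_n(b)-\ip b{a(x)}$.
\end{proof}

\section{Capacity with scarce data}

Let $\varphi$ be the standard normal density. The constants are defined through
\begin{equation}\label{eq:D}
D(\sigma)=\E\min_{l\in\Z}(\sigma Z-2l)^2=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}e^{-\pi^2l^2\sigma^2/2}.
\end{equation}
Set
\[
z_b=\max_{\sigma>0}\Big(\sigma-\sqrt{\sigma^2-D(\sigma)}\Big),\qquad z_d=\max_{\sigma>0}\frac{D'(\sigma)}2,
\]
\[
A_b=\frac2\pi z_b^2,\qquad A_d=\frac2\pi z_d^2,\qquad B_\delta=\frac{\sin^2(2\pi\min\{\delta,1/4\})}{6\pi}.
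\]

\begin{theorem}\label{thm:1}
Let $\alpha_*=\max\{A_bM^{-2},B_\delta M^2r^6\}$, and consider a scarce sequence.

(a) If $\limsup\alpha/\alpha_*<1$, then all late members have a basin.

(b) If $\liminf\alpha/\alpha_*>1$, then for all late members w.h.p.\ some $x\in\cC_0$ has $\dist(x,\hat x)>\delta$.

\noindent In particular, $\alpha_c(M,r)\sim\alpha_*$ whenever $M\to\infty$ and $Mr^2\to0$.
\end{theorem}

\begin{corollary}\label{cor:1}
As $r\downarrow0$, $\inf_{M\ \mathrm{odd}}\alpha_c(M,r)\sim\sqrt{A_bB_\delta}\,r^3$. A choice $M=M(r)$ attains this asymptotically if and only if $M\sim(A_b/B_\delta)^{1/4}r^{-3/2}$.
\end{corollary}

\begin{theorem}\label{thm:2}
There is an absolute constant $\delta_0>0$ with the following property. Consider a scarce sequence with $\alpha M^2\to A\in(0,\infty)$, and start the sequential dynamics at $x_0=\hat x$.

(a) If $A<A_d$, then w.h.p.\ $\sup_{t\ge0}\dist(x_t,\hat x)=o(1)$.

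(b) If $A>A_d$ and $M^3r^4\to0$, then for all late members w.h.p.\ $\sup_{t\ge0}\dist(x_t,\hat x)\ge\delta_0$.
\end{theorem}

Theorem \ref{thm:1} is proved in this section. Theorem \ref{thm:2} and Corollary \ref{cor:1} are proved in Appendices \ref{app:dyn} and \ref{app:cor}.

\subsection{Crosstalk and landscape estimates}

Let $T(a)=\E[v\sgn\ip av]$, let $T_n$ be its empirical version, and let $R=T_n-T$. Since $T$ and $T_n$ are subgradients of $F$ and $F_n$,
\begin{equation}\label{eq:int}
(F_n-F)(a+w)=(F_n-F)(a)+\int_0^1\ip{R(a+tw)}w\,dt .
\end{equation}
By symmetry $T(e)=\mu e$, so $a(\hat x)=\mu e+R(e)$. We call $\omega=R(e)/|R(e)|$ the crosstalk direction.

Let $\tilde v$ be uniform on $\{\pm1\}^d$. We can generate $v$ by setting $v_{ik}=\xi_i$ with probability $r$ and $v_{ik}=\tilde v_{ik}$ otherwise. Then
\begin{equation}\label{eq:coup}
\E\ip u{v-\tilde v}^2\le(2r+\theta)|u|^2 .
\end{equation}
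Put $\Delta(a,a')=\P(\sgn\ip av\ne\sgn\ip{a'}v)$. Along a scarce sequence, \eqref{eq:coup} and Lindeberg's theorem show that unit vectors $a,a'$ with $\|a\|_\infty,\|a'\|_\infty=o(1)$ satisfy
\begin{equation}\label{eq:clt}
\Delta(a,a')=\angle(a,a')/\pi+o(1),\qquad \P(|\ip av|\le t)\le t+o(1).
\end{equation}

\begin{lemma}\label{lem:unif}
(a) For all parameters, w.h.p.\ $|F_n-F|\le5\sqrt\gamma$ on the unit ball of $\R^d$, and $|F_n-F|\le5\sqrt{\alpha(1+\theta)}$ on that of $\cE$.

Along a scarce sequence the following hold w.h.p., uniformly in (b)--(e).

(b) $|\frac1n\sum_jc_jv^j|\le C(\frac1n\sum_jc_j^2)^{1/2}$. If $|c_j|\le2$ and $O(\gamma^{9/10}n)$ of the $c_j$ are nonzero, the left side is $O(\gamma^{3/4})$.

(c) $|\P_n(S)-\P(S)|\le C\sqrt\gamma\,(\P(S)+\gamma)^{2/5}$ for every intersection $S$ of at most five half-spaces.

(d) $|R(a)-R(a')|\le C\sqrt\gamma\,(\Delta(a,a')+\gamma)^{1/4}$.

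(e) $|R(b)|\le(1+o(1))\sqrt\gamma$ and $\|R(b)\|_\infty=o(\sqrt\gamma)$ for $b\in\cE$.

(f) For fixed $b\in\operatorname{span}(e_1,e_2)$, $\|R(b)\|_\infty=o_n(1)$ and $|R(b)|^2=\gamma\,\P(\ip bv\neq0)+o_n(1)$.
\end{lemma}

In particular $\|\omega\|_\infty=o_n(1)$, $\ip\omega e=o_n(1)$ and $H(\hat x)=\frac12(\mu^2+s^2z^2)+o_n(1)$.

The next two lemmas describe the landscape at distance of order $s$ from the vote. Write $u=u_ee+u'$ with $u'\perp e$, and define the periodic potential
\begin{equation}\label{eq:Q}
Q(u)=\E\min_{l\in\Z}(\ip u{\tilde v}-2l)^2=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}\prod_{k}\cos(\pi lu_k).
\end{equation}

\begin{lemma}\label{lem:latt}
Along a scarce sequence with $z$ bounded, uniformly for bounded $|u|$,
\[
G_n(\mu e+su)=\frac{\mu^2}2+s^2\big(L(u)+o(1)\big),\qquad L(u)=z\ip\omega u-\frac{u_e^2}2-\frac{Q(u')}2 .
\]
\end{lemma}

\begin{lemma}\label{lem:Q}
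Let $\omega$ be a unit vector with $\|\omega\|_\infty=o_n(1)$. Uniformly for bounded $|u|$:

(a) $Q(u)\ge D(|\ip\omega u|)-o_n(1)$;

(b) if $\ip\omega u\ge\sigma_0>0$, then $|Q(u)-D(|u|)|\le C_{\sigma_0}\|u\|_4^4+o_n(1)$;

(c) if $|u|=0.7$, then $Q(u)\ge0.22$.
\end{lemma}

At larger distances the lattice matters only through an error $O(1/M)$. Let $\psi(y)=\E|\sqrt y+Z|$. Then $\psi'(y)=\frac{\mu_0}2\int_0^1e^{-yt^2/2}dt$, so $\psi'''$ is bounded and
\begin{equation}\label{eq:psi}
0<\psi'\le\psi'(0)=\frac{\mu_0}2,\qquad 0>\psi''\ge\psi''(0)=-\frac{\mu_0}{12}.
\end{equation}

\begin{lemma}\label{lem:edge}
Let $\theta$ be bounded and $r\le1/2$. For a unit vector $a$ with $|a_\perp|\le1/4$, put $b_i=\ip a{e_i}$, $X=\sum_ib_i\xi_i$ and $\kappa=\|a\|_4^4$. Then
\[
F(a)=\E\psi(\theta X^2)+\frac{\mu_0}{12}\kappa+O\big(M^{-1}+\sqrt\theta\,\kappa+\kappa^{3/2}\big).
\]
In particular $\mu=\psi(\theta)+O(1/M)$.
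\end{lemma}

Lemma \ref{lem:unif} is proved in Appendix \ref{app:unif}, and Lemmas \ref{lem:latt}--\ref{lem:edge} in Appendix \ref{app:land}.

\subsection{Building the barrier: proof of Theorem \ref{thm:1}(a)}

By passing to subsequences, we may assume that $\alpha_*$ is always given by the same one of its two terms.

\head{(i) The branch $A_bM^{-2}$:} Here $\limsup z<z_b$. Let $\sigma_b$ attain the maximum that defines $z_b$, so that $D(\sigma_b)=2z_b\sigma_b-z_b^2$. In Section \ref{sec:num} we check that $z_b<\sigma_b<1/2$ and $D(\sigma_b)<0.22$. Take
\[
\Omega=\{\mu e+su:\ \ip\omega u<\sigma_b,\ |u_e|<1,\ |u'|<0.7\},
\]
which contains $a(\hat x)$. By Lemma \ref{lem:Q}(a,c), $u_e^2+Q(u')\ge D(\sigma_b)-o_n(1)$ on each of the three faces. So Lemma \ref{lem:latt} gives, on $\partial\Omega$,
\[
G_n-H(\hat x)\le\frac{s^2}2\Big((2z\sigma_b-z^2)-(2z_b\sigma_b-z_b^2)+o(1)\Big)\le-cs^2 .
\]
By Lemma \ref{lem:path}(a), for small $\eps$ every $x\in\cC_\eps$ has $|a(x)-a(\hat x)|=O(s)$. Lemma \ref{lem:path}(c) with $b=e$, together with \eqref{eq:clt}, then gives $\dist(x,\hat x)=o(1)$.

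\head{(ii) The branch $B_\delta M^2r^6$:} Here $1/M=O(\theta^3)$. Write $\gamma=\mu_0^2g^2\theta^3$, and choose $\phi<\min\{\pi\delta,\pi/4\}$ with $\limsup g^2<\sin^2(2\phi)/12$. Let $\Omega$ be the open cone generated by the unit vectors with $\ip ae>\cos\phi$ and $|a_\perp|<\sqrt\theta$. It contains $a(\hat x)$.

Fix a small $\chi>0$, and let $a$ be a unit vector in $\overline\Omega$. Split the coordinates of $a_\perp$ into those of modulus at most $\chi\sqrt\theta$ and the others. Let the two parts have norms $y_1\sqrt\theta$ and $y_2\sqrt\theta$. The second part has at most $\chi^{-2}$ coordinates. From \eqref{eq:int}, \eqref{eq:clt} and Lemma \ref{lem:unif}(a,d,e),
\[
(F_n-F)(a)\le C\sqrt\alpha+\ip{R(a_\parallel)}{a_\perp}+o(\sqrt{\gamma\theta})\le\mu_0\theta^2\big(gy_1+o(1)\big).
\]
Since $\|a_\parallel\|_4^4\le1/M$, we have $\kappa\le\theta^2(y_2^4+\chi^2+o(1))$. Moreover $\E X^2=1-|a_\perp|^2$ and $\E X^4=3(\E X^2)^2-2\sum b_i^4$. Expanding $\psi$ to second order in Lemma \ref{lem:edge} therefore gives
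\begin{equation}\label{eq:up}
\frac{F_n(a)-\mu}{\mu_0\theta^2}\le gy_1-\frac{y_1^2+y_2^2}2+\frac{y_2^4}{12}-\frac{1-\sum_ib_i^4}{12}+\chi^2+o(1).
\end{equation}
On the face $y_1^2+y_2^2=1$, the right side is at most $g-\frac5{12}+\chi^2+o(1)$, and $g<0.29$. On the face $b_1=\cos\phi$ we have $\sum b_i^4\le\cos^4\phi+\sin^4\phi$, so the right side is at most $g^2/2-\sin^2(2\phi)/24+\chi^2+o(1)$. Both bounds are negative for small $\chi$. As $|a(\hat x)|\ge\mu-o_n(1)$, Lemma \ref{lem:path}(a) confines $a(x)$ to $\Omega$ for $x\in\cC_\eps$, with some $\eps=o(1)$.

For such $x$ let $b=a(x)/|a(x)|$. By \eqref{eq:up}, $F_n(b)-\ip b{a(x)}=o(1)$. Lemma \ref{lem:path}(c), Lemma \ref{lem:unif}(c) and \eqref{eq:clt} now give $\dist(x,\hat x)\le\phi/\pi+o(1)<\delta$. \qed

\subsection{Building the escape path: proof of Theorem \ref{thm:1}(b)}

Now $\liminf z>z_b$. Also, there are $\bar\phi\in(\pi\delta,\pi/2)$ and $\eps>0$ such that, for all late members,
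\begin{equation}\label{eq:sup}
\gamma\ge(1+\eps)\,\frac{\theta^3\sin^2(2\phi)}{6\pi}\qquad(0\le\phi\le\bar\phi).
\end{equation}
The path first gains energy along the crosstalk and then spends it on a rotation toward class $2$.

Let $b_\phi=\cos\phi\,e_1+\sin\phi\,e_2$. Set $\omega_\phi=R(b_\phi)/|R(b_\phi)|$ when $\phi$ is a multiple of $\bar\phi/M$, and interpolate linearly in between. Put $\bar y=\min\{\sqrt\gamma/\theta,\gamma^{1/7}\}$, so that $\sqrt\gamma\ll\bar y\ll1$. For $0\le y\le\bar y$ consider $a=\mu b_\phi+y\omega_\phi$ and $\hat a=a/|a|$.

By Lemma \ref{lem:unif}(d,f) and \eqref{eq:clt}, we have $|\omega_\phi|=1-o(1)$, $\|\omega_\phi\|_\infty=o_n(1)$ and $|R(a)-\sqrt\gamma\,\omega_\phi|=o(\sqrt\gamma)$. The law of large numbers gives $(F_n-F)(b_\phi)=o_n(1)$ uniformly in $\phi$. Hence \eqref{eq:int} yields
\[
(F_n-F)(a)=(1+o(1))\,y\sqrt\gamma+o_n(1).
\]
Apply Lemma \ref{lem:edge} to $\hat a$, for which $\kappa=O(1/M)$. By Jensen's inequality, dropping the classes $i\ge3$ from $X$ can only decrease $\E|\sqrt\theta X+Z|$. Since $(\xi_1\cos\phi+\xi_2\sin\phi)^2=1\pm\sin2\phi$, the bounds \eqref{eq:psi} give
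\[
F(\hat a)\ge\mu-\frac{\mu_0\theta y^2}{2\mu^2}-\frac{\mu_0\theta^2\sin^2(2\phi)}{24}-\frac CM .
\]
Finally, $|a(\hat x)|\le\mu+\gamma/(2\mu)+o_n(1)$. Together these show
\begin{equation}\label{eq:low}
\mu\big(F_n(\hat a)-|a(\hat x)|\big)\ge(1-o(1))\,y\sqrt\gamma-\frac\gamma2-(1+o(1))\Big(\frac{\theta y^2}2+\frac{\theta^2\sin^2(2\phi)}{12\pi}\Big)-\frac CM .
\end{equation}

\head{(i) Along the crosstalk:} Keep $\phi=0$ and raise $y$ from $|R(e)|=\sqrt\gamma+o_n(1)$ to $\bar y$. The path starts at $a(\hat x)$. On this range the right side of \eqref{eq:low} is at least $y\sqrt\gamma/3-C/M$. This is positive when $y\ge Ks$, for a large constant $K$.

If $y=\sigma s$ with $\sigma\le K$, then $z$ is bounded, and Lemmas \ref{lem:latt} and \ref{lem:Q}(b) give
\[
G_n(a)-H(\hat x)=\frac{s^2}2\Big(\sigma^2-D(\sigma)-(\sigma-z)^2+o(1)\Big).
\]
This is positive, because $\sqrt{\sigma^2-D(\sigma)}\ge\sigma-z_b$, $\sigma\ge z-o_n(1)$ and $\liminf z>z_b$. In both cases $F_n(\hat a)\ge|a(\hat x)|$.

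\head{(ii) The rotation:} Keep $y=\bar y$ and raise $\phi$ from $0$ to $\bar\phi$. The terms $\gamma/2$ and $C/M$ in \eqref{eq:low} are $o(\bar y\sqrt\gamma)$. If $\bar y=\sqrt\gamma/\theta$, the rest equals
\[
(1-o(1))\frac{\gamma}{2\theta}-(1+o(1))\frac{\theta^2\sin^2(2\phi)}{12\pi},
\]
which is at least a constant multiple of $\gamma/\theta$ by \eqref{eq:sup}. Otherwise $\theta\le\gamma^{5/14}$, so $\theta^2=o(\bar y\sqrt\gamma)$, and \eqref{eq:low} is again positive.

Lemma \ref{lem:path}(b) now puts a sign vector of the endpoint in $\cC_0$. By \eqref{eq:clt} and Lemma \ref{lem:unif}(c), its distance from $\hat x$ is $\bar\phi/\pi+o(1)>\delta$. \qed

\subsection{Numerical values}\label{sec:num}

The elementary identity
\begin{equation}\label{eq:id}
y^2-\min_{l\in\Z}(y-2l)^2=4\sum_{k\ge1\ \mathrm{odd}}(|y|-k)_+
\end{equation}
and the series \eqref{eq:D} give two expressions for the derivative of $D$:
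\[
\frac{D'(\sigma)}2=\sigma-4\sum_{k\ge1\ \mathrm{odd}}\varphi(k/\sigma)=2\sigma\sum_{l\ge1}(-1)^{l+1}e^{-\pi^2l^2\sigma^2/2}.
\]
The first shows that $D'/2<\sigma$ and that $D'$ is strictly concave on $(0,1/2]$. The second series and \eqref{eq:D} are alternating. Their first terms give
\[
D'>0,\quad D'(\sigma)<0.6\ \ (\sigma\ge\tfrac12),\quad D'(0.39)>0.65,\quad D(0.43)>0.173,\quad D(\tfrac12)<0.217 .
\]
The fourth bound implies $z_b>0.32$. For $\sigma\ge1/2$, the second and fifth give $D(\sigma)<0.64\sigma-0.32^2$, that is, $\sigma-\sqrt{\sigma^2-D(\sigma)}<0.32$. Hence $z_b<\sigma_b<1/2$ and $D(\sigma_b)<0.22$. Likewise $D'$ has its maximum at some $\sigma_d<1/2$, and $D''>0$ on $(0,\sigma_d)$. The proofs use no other numerical input.

Evaluating the series gives $z_b\approx0.3219$ and $z_d\approx0.3304$, so $A_b\approx0.0660$ and $A_d\approx0.0695$. For $\delta\ge1/4$, the worst number of examples is about $1.06\,r^{-3/2}$, and the capacity there is about $0.059\,r^3$.

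The theorems also show that the dynamics is itself non-monotone in $M$. Take $\delta<\delta_0$, a small $r$, and the single load $\alpha=r^{5/2}$. The dynamics keeps the vote within distance $\delta$ when $M\sim r^{-5/4}/10$, loses it when $M\sim r^{-5/4}$, and keeps it again when $M\sim r^{-15/8}$.

\subsection{Special case $r=0$: mixture states}

When $r=0$, the network is the classical Hopfield model with about $\gamma n$ independent patterns, and $\hat x$ is the symmetric mixture of $M$ of them. As odd $M\to\infty$, this mixture has a barrier up to $\gamma\sim A_b/M$ and holds the sequential dynamics up to $\gamma\sim A_d/M$. The equation $z=D'(\sigma)/2$ behind $A_d$ is the formal large-$M$ limit of the zero-temperature replica symmetric equations of \cite{AGS}. Theorem \ref{thm:2} shows that in this limit its spinodal is the threshold of the actual dynamics.

\section{Conclusion}

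With scarce data, additional examples first lower the capacity of a Hebbian network and only later raise it. The turning point $M\asymp r^{-3/2}$ comes well before the $r^{-2}$ examples needed for a substantial overlap with the archetype.

The results concern the stability of the optimal estimate, not the set of cues from which it can be reached. We have not treated even $M$, where ties must be broken. Beyond $M\asymp r^{-4/3}$ we have only lower bounds on the threshold of the dynamics, which may remain trapped after the barrier has gone.

\appendix

\section{Proof of Lemma \ref{lem:unif}}\label{app:unif}

The rows $v^j$ are independent and sub-Gaussian. By the usual net argument, any given $k$ of them form a matrix of norm at most $C\sqrt{1+\theta}\,(\sqrt k+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.

\head{Part (a):} Symmetrization and contraction bound the expectations of the two suprema by $4\sqrt{\E|v|^2/n}$ and $4\sqrt{\E|v_\parallel|^2/n}$. By the Efron--Stein inequality and the norm bound, their variances are $O(1/n)$ at fixed parameters.

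\head{Part (b):} Taking $k=n$ gives the first claim. A union bound over sets of $\beta n$ rows bounds the left side by $C(\sqrt{\beta\gamma}+\beta\sqrt{\log(e/\beta)})$, which gives the second.

\head{Part (c):} We use \cite[Theorem 13.7]{BLM}. For a class of sets of VC dimension at most $V$, each of probability at most $p$, it gives $\E\sup|\P_n-\P|\le C\sqrt{pV\log(e/p)/n}$, provided $p\ge CV\log(e/p)/n$. Here $V=O(d)$. Apply this to the dyadic values $p\ge C\gamma\log(1/\gamma)$, and use the bounded differences inequality for each. Since $\sqrt{p\log(e/p)}\le Cp^{2/5}$ and $\gamma\log(1/\gamma)\le C\gamma^{9/10}$, the claim follows.

\head{Part (d):} The function $\sgn\ip av-\sgn\ip{a'}v$ is a bounded combination of six indicators $1_S$. Each $S$ is an intersection of at most four half-spaces and has $\P(S)\le\Delta$. For a unit vector $u$,
\[
(\P_n-\P)\big[\ip uv_+1_S\big]=\int_0^\infty(\P_n-\P)\big(S\cap\{\ip uv>t\}\big)\,dt .
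\]
Let $\ell=C\sqrt{\log(1/\gamma)}$, so that $\P(\ip uv>\ell)\le\gamma$. By (c), the range $t\le\ell$ contributes at most $C\sqrt\gamma\int_0^\ell(\Delta^{1/4}e^{-ct^2}+\gamma^{2/5})dt$. Also by (c), only $O(\gamma^{9/10}n)$ sites have $\ip u{v^j}>\ell$. So by (b) the range $t>\ell$ contributes $O(\gamma^{3/4})$. The negative part of $\ip uv$ is treated in the same way.

\head{Part (e):} Fix $\eps,k\in(0,1)$ and unit vectors $b,u$. The variable $\ip u{R(b)}$ is an average of $n$ independent centered sub-Gaussian variables of variance at most $1+\theta$. Since $\theta,\gamma\to0$, Bernstein's inequality gives
\[
\P\big(\ip u{R(b)}\ge k(1+\eps)\sqrt\gamma\big)\le e^{-(1+\eps)k^2d/2}.
\]
If $|R(b)|\ge(1+\eps)\sqrt\gamma$, this event holds for a cap of directions $u$ of measure at least $c\,d^{-1/2}(1-k^2)^{d/2}$. Averaging over $u$ and taking $k$ small gives $\P(|R(b)|\ge(1+\eps)\sqrt\gamma)\le e^{-c_\eps d}$ for large $n$. Hoeffding's inequality gives a bound of the same form for the event $\|R(b)\|_\infty\ge\eps\sqrt\gamma$.

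The sphere of $\cE$ has an $\eps$-net with at most $(3/\eps)^{d/M}$ points, so a union bound applies once $M$ is large. By (d) and \eqref{eq:clt}, passing from the net to the sphere costs $C\sqrt\gamma(\eps+o(1))^{1/4}$. Let $\eps\to0$ slowly.

\head{Part (f):} The first claim follows from Hoeffding's inequality. Given classes $1$ and $2$, the blocks $R_i(b)$, $i\ge3$, are independent. The variables $n|R_i(b)|^2$ have conditional mean $M\P_n(\ip bv\ne0)$ and bounded variance. Chebyshev's inequality gives the second claim. \qed

\section{Proofs of Lemmas \ref{lem:latt}, \ref{lem:Q} and \ref{lem:edge}}\label{app:land}

\head{Lemma \ref{lem:latt}:} Let $a=\mu e+su$. By \eqref{eq:int}, \eqref{eq:clt} and Lemma \ref{lem:unif}(d,f), $(F_n-F)(a)=s^2(z\ip\omega u+o(1))$. It remains to compute $F(a)$.

Put $N=\sqrt MY$, $U=\ip{u'}v$ and $\tau=1+su_e/\mu$, so that $\ip av=s(\tau N+U)$. Exchangeability within class $1$ gives $\E[U\mid N]=0$. Therefore
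\[
F(a)=\mu(\mu+su_e)+2s\sum_{k\in2\Z+1}\P(N=k)\,\E\big[(-\sgn(k)U-\tau|k|)_+\mid N=k\big].
\]
The binomial formula gives $\P(N=k)\le Cs$ for all $k$, and $\P(N=k)\sim s$ for each fixed odd $k$.

Given $N=k$, class $1$ is uniform on a slice of the cube. Its coordinates are negatively associated \cite{JP}, so Hoeffding's bound applies separately to the positive and the negative weights. Thus $U$ is conditionally sub-Gaussian, uniformly in $k$, and the $k$th expectation is $O(|k|^{-3})$.

For fixed $k$, obtain the slice from $\tilde v$ by flipping $|k-\sum_l\tilde v_{1l}|/2$ randomly chosen coordinates of the excess sign. The difference is an exchangeable vector with expected squared norm $O(\sqrt M)$. Its inner product with $u'\perp e$ thus has second moment $O(M^{-1/2})$. Using \eqref{eq:coup} for the other classes, we may replace $U$ by $\ip{u'}{\tilde v}$ in each term. Dominated convergence and \eqref{eq:id} give
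\[
F(a)=\mu(\mu+su_e)+\frac{s^2}2\big(|u'|^2-Q(u')+o(1)\big).
\]
Subtract $|a|^2/2$ to finish. \qed

\head{A splitting fact:} Fix $M$ and $r$, and let $\Sigma=\E vv^T$. Consider deterministic sequences, indexed by $n$, of unit vectors $\omega$ with $\|\omega\|_\infty\to0$ and of bounded vectors $u$. Along a subsequence,
\begin{equation}\label{eq:split}
(\ip\omega v,\ip uv)\Rightarrow(\nu Z,\ y'Z+V),\qquad \nu^2=\lim\omega^T\Sigma\omega,\quad \nu y'=\lim\omega^T\Sigma u,
\end{equation}
where $V$ is symmetric and independent of $Z$. To see this, note that the classes on which $u$ has norm above $\|\omega\|_\infty^{1/2}$ carry a vanishing part of $\omega$. The remaining classes are independent of these and contribute a Gaussian pair, by Lindeberg's theorem. An inequality that holds for all such subsequential limits holds uniformly up to $o_n(1)$.

\head{Lemma \ref{lem:Q}:} For (a), apply \eqref{eq:split} with $r=0$, so that $y'=\lim\ip\omega u$. The Gaussian density wrapped on $\R/2\Z$ is symmetric and unimodal. Hence $\E\min_l(t+y'Z-2l)^2$ is smallest at $t=0$.

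For (b), compare \eqref{eq:Q} with \eqref{eq:D} term by term. The terms with $l>l_0$ contribute $O(1/l_0)$. For fixed $l$, only boundedly many coordinates have $|u_k|>1/(2l)$. The others, with any one of them removed, therefore have squared norm at least $\sigma_0^2-o_n(1)$, and they satisfy $0\le\cos(\pi lu_k)\le e^{-\pi^2l^2u_k^2/2}$. Since $|\cos t-e^{-t^2/2}|\le Ct^4$, telescoping gives
\[
\Big|\prod_k\cos(\pi lu_k)-e^{-\pi^2l^2|u|^2/2}\Big|\le Cl^4\|u\|_4^4\,e^{-\pi^2l^2\sigma_0^2/2}+o_n(1).
\]
Sum over $l$ and let $l_0\to\infty$ slowly.

For (c), the function $t^2-\frac14+\frac1\pi\cos\pi t$ on $[0,1]$ has minimum $0$, at $t=1/2$. So $Q(u)\ge\frac14-\frac1\pi\prod_k\cos(\pi u_k)$. If all $|u_k|\le1/2$, the product is at most $e^{-0.49\pi^2/2}<0.09$. Otherwise exactly one coordinate exceeds $1/2$ in modulus, and the product is nonpositive. \qed

\head{Lemma \ref{lem:edge}:} Condition on the $\xi_i$ and use $\E|W|=\frac2\pi\int_0^\infty(1-\operatorname{Re}\E e^{itW})t^{-2}dt$. The characteristic function of $\ip av$ is a product $\Pi(t)$ of factors $\cos(a_kt)\pm ir\sin(a_kt)$. Let $t_0=(\kappa+1/M)^{-1/4}$.

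For $t\le t_0$ we have $|a_kt|\le1$. On $|w|\le1$,
\[
\log(\cos w+ir\sin w)=irw-\frac{w^2}2-\frac{w^4}{12}+O(r^2w^2+r|w|^3+w^6).
\]
Also $\sum|a_k|^3\le\sqrt\kappa$, $\sum a_k^6\le\kappa^{3/2}$ and $r\sqrt\kappa\le\sqrt\theta(\kappa+1/M)$. The summed corrections are bounded for $t\le t_0$, so
\[
\Pi(t)=e^{it\sqrt\theta X-t^2/2}\Big(1-\frac{\kappa t^4}{12}+O\big((M^{-1}+\sqrt\theta\kappa+\kappa^{3/2})(t^2+t^8)\big)\Big).
\]
After integration over $t$ and averaging over $\xi$, the first two terms give $\E\psi(\theta X^2)$ and $\frac{\mu_0}{12}\kappa(1+O(\theta))$, up to $O(e^{-ct_0^2})$.

For $t\ge t_0$, let $I=\{k:0<|a_k|\le2/\sqrt M\}$. A larger coordinate of $a$ is at most twice the corresponding coordinate of $a_\perp$ in modulus, so $\sum_Ia_k^2\ge3/4$. Each factor of $\Pi$ has modulus at most $e^{-c\sin^2(a_kt)}$. As in \cite{Haa}, the weighted AM--GM inequality gives
\[
|\Pi(t)|\le\frac43\sum_{k\in I}a_k^2\exp\big(-c\sin^2(a_kt)/a_k^2\big).
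\]
Integrating one period at a time, we get $\int_{t_0}^\infty|\Pi|t^{-2}dt\le Ce^{-ct_0^2}+C/M$. Finally, $e^{-ct_0^2}=O(\kappa^{3/2}+1/M)$. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:dyn}

In Lemma \ref{lem:latt} we may replace $z$ by its limit $\sqrt A/\mu_0$, and we do so. We condition on patterns for which the preceding lemmas hold. Let $x^+$ be the result of updating all neurons of $x$ at once, and put $p(x)=a(x^+)$. Then $a_t=a(x_t)$ satisfies
\[
a_t=a_0+\int_0^t\big(p(x_\tau)-a_\tau\big)d\tau+\cM_t,
\]
where $\cM$ is a martingale. The compensator of $|\cM_t|^2$ is $\frac{4d}n\int_0^t\dist(x_\tau,x_\tau^+)d\tau$.

By Lemma \ref{lem:unif}(b), the martingale parts of $|\cM_t|^2$, of $H(x_t)$, and of $\ip w{a_t}$ for a fixed unit vector $w$ have quadratic variation $O(1/n)$ on bounded time intervals. By Doob's inequality they are uniformly $o_n(1)$ there.

\head{(i) A one-dimensional flow:} Let $u_t=(a_t-\mu e)/s$, and let $\sigma(t)$ solve
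\[
\dot\sigma=z-D'(\sigma)/2,\qquad \sigma(0)=z.
\]
This solution is increasing, since $D'(z)/2<z$. We claim that for every fixed $t_1$,
\begin{equation}\label{eq:track}
\sup_{t\le t_1}|u_t-\sigma(t)\omega|=o(1).
\end{equation}

Stop the process when this distance exceeds $z/8$. Until then $|a_t-\mu e|=O(s)$, so $\dist(x_t,\hat x)=o(1)$ by Lemma \ref{lem:path}(c). If $x_j^+\ne\hat x_j$, then $\mu|\ip e{v^j}|\le|\ip{a_t-\mu e}{v^j}|+\gamma$. Lemma \ref{lem:unif}(b) and \eqref{eq:clt} show that this happens at an $o(1)$ fraction of the sites. Thus $\dist(x_t,x_t^+)=o(1)$, and consequently $|\cM_t|=o(s)$.

Next, $x_j^+\ip{a_t}{v^j}\ge\frac dnx_j^+x_j$ for every $j$. Hence
\[
F_n(a_t)-\ip{a_t}{p}\le2\gamma\dist(x_t,x_t^+)=o(s^2),
\]
whereas $F_n(a)\ge\ip ap$ for all $a$. So $q=(p-\mu e)/s$ is an $o(1)$-subgradient at $u_t$ of the convex function
\[
\Phi(u)=s^{-2}\big(F_n(\mu e+su)-\mu^2-s\mu u_e\big).
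\]
By Lemmas \ref{lem:latt} and \ref{lem:Q}(b), within distance $z/2$ of $\sigma\omega$ the function $\Phi$ equals an affine function of slope $(z+\sigma-D'(\sigma)/2)\omega$, up to an error $O(|u-\sigma\omega|^2)+o(1)$. Test the subgradient inequality in every direction, at a distance $|u_t-\sigma\omega|+o(1)$ from $u_t$. This gives
\[
\big|q-(z+\sigma-D'(\sigma)/2)\omega\big|\le C|u_t-\sigma\omega|+o(1).
\]
The drift of $u_t$ is $q-u_t$, so Gr\"onwall's inequality proves \eqref{eq:track}.

\head{(ii) Trapping when $z<z_d$:} Here $\sigma(t)$ tends to the first root $\sigma_z$ of $D'/2=z$, and $D''(\sigma_z)>0$ by Section \ref{sec:num}. The function $z\ip\omega u-u_e^2/2-D(|u'|)/2$ therefore has a nondegenerate maximum at $\sigma_z\omega$. Call its value $L_*$. By Lemma \ref{lem:Q}(b), for a small fixed $\rho$ we have $L\le L_*-c\rho^2$ on the sphere $|u-\sigma_z\omega|=\rho$.

Write $w_-=\max\{-w,0\}$. The drift of $H(x_t)$ is
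\[
\frac2n\sum_j(x_jh_j)_-\ \ge\ \frac2n\sum_j\big(x_j\ip{a_t}{v^j}\big)_-=G_n(a_t)-H(x_t).
\]
By \eqref{eq:track} and $H\le G_n$, the total increase of $H$ up to time $t_1$ is at most $Cs^2$, with $C$ independent of $t_1$. So some $t\in[t_1/2,t_1]$ has $G_n(a_t)-H(x_t)\le Cs^2/t_1$. For large $t_1$, this state lies inside the sphere and has $H\ge\mu^2/2+s^2(L_*-c\rho^2/2)$. Lemma \ref{lem:path}(a) keeps the dynamics inside the sphere from then on. Lemma \ref{lem:path}(c) now gives part (a).

\head{(iii) Escape when $z>z_d$:} Now $\theta=o(s)$. Write $y=\ip\omega a$ and $b_1=\ip ea$. We claim that there are absolute constants $\rho$ and $K$ such that
\begin{equation}\label{eq:drift}
b_1\ip\omega{p(x)}-y\ip e{p(x)}\ge\sqrt\gamma/4\qquad\text{whenever }a=a(x),\ \ |a-\mu e|\le\rho,\ \ y\ge Ks.
\end{equation}

The claim implies part (b). Indeed $\dot\sigma\ge z-z_d$, so by \eqref{eq:track} the dynamics reaches $y\ge2Ks$ while $|a-\mu e|=O(s)$. From then on, inside the ball of radius $\rho$, the ratio $y/b_1$ increases at rate at least $\sqrt\gamma/4$, up to an error $o_n(1)$. In particular $y\ge Ks$ persists, and the ball is left within time $C/\sqrt\gamma$. At that moment $\dist(x_t,\hat x)\ge c\rho^2$ by Lemma \ref{lem:unif}(b).

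To prove the claim, split $\ip av=W+W'$, where $W=\sum_{k\le M}a_kv_{1k}$ comes from class $1$. Pass to a subsequence on which the $a_k$ converge and \eqref{eq:split} holds for $W'$. Since $\|\Sigma-I\|\le\theta$, we have $\nu y'=y+O(\theta)$ and $y'\ge y/2$. Put $f(w)=\E\sgn(w+y'Z+V)$. In the limit, Gaussian integration by parts gives
\[
\ip\omega{T(a)}=\nu y'\,\E f'(W),\qquad \ip e{T(a)}=\E[Yf(W)].
\]
Let $\E_0$ refer to uniform signs in class $1$. The density of class $1$ relative to this law has second moment $\frac12((1+r^2)^M+(1-r^2)^M)$, so it is within $\theta$ of $1$ in $L^2$. As $|f|\le1$ and $|y'f'|\le1$, replacing $\E$ by $\E_0$ costs $O(\theta)=o(s)$.

We have $f(w)=\frac2\pi\int_0^\infty t^{-1}\sin(tw)\,\zeta(t)\,dt$, where $\zeta$ is the characteristic function of $y'Z+V$ and $|\zeta(t)|\le e^{-y^2t^2/8}$. With $\Pi_k(t)=\prod_{l\ne k}\cos(a_lt)$,
\[
\E_0[Yf(W)]-b_1\E_0f'(W)=\frac2{\pi\sqrt M}\sum_k\int_0^\infty\Big(\frac{\sin a_kt}t-a_k\cos a_kt\Big)\Pi_k(t)\,\zeta(t)\,dt .
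\]
For small $\rho$, more than $M/2+1$ of the $a_l$ lie in $[s/2,2s]$. By AM--GM, $|\Pi_k|$ is at most an average of the functions $\exp(-\frac M4\sin^2a_lt)$ over such $l$. Therefore
\begin{equation}\label{eq:Pi}
|\Pi_k(t)|\le e^{-ct^2}\ \ \text{for }t\le\frac1{2s},\qquad \int_{1/(2s)}^\infty|\Pi_k\zeta|\,dt\le Ce^{-cy^2/s^2}.
\end{equation}
Bound the bracket by $|a_k|^3t^2$ in the first range and by $2|a_k|$ in the second. The whole expression is then at most $Cs+Ce^{-cy^2/s^2}$. Multiplying by $y$, which lies between $Ks$ and $\rho+o_n(1)$, we obtain
\begin{equation}\label{eq:rot}
\big|b_1\ip\omega{T(a)}-y\ip e{T(a)}\big|\le Cs(\rho+1/K)+o(s).
\end{equation}

It remains to pass from $T(a)$ to $p(x)$. By \eqref{eq:Pi} and Fourier inversion, $W+y'Z+V$ has a bounded density under $\E_0$. The $L^2$ comparison then gives $\P(|\ip av|\le\gamma)\le C\gamma+C\theta\sqrt\gamma\le C\gamma$. Outside this slab $x_j^+=\sgn\ip a{v^j}$. So Lemma \ref{lem:unif}(b,c) gives $|p(x)-T_n(a)|=O(\gamma^{3/4})=o(s)$.

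Finally, $\Delta(a,e)\le\P(|Y|\le t)+C\rho^2/t^2$. Taking $t=\rho^{2/3}$ and using Lemma \ref{lem:unif}(d),
\[
\big|T_n(a)-T(a)-\sqrt\gamma\,\omega\big|\le C\sqrt\gamma\,(\rho^{1/6}+o(1)).
\]
Together with \eqref{eq:rot}, $b_1\ge0.7$ and $\sqrt\gamma\ge z_ds$, this proves \eqref{eq:drift} for small $\rho$ and large $K$. \qed

\section{Proof of Corollary \ref{cor:1}}\label{app:cor}

We prove two crude bounds. First, $\inf_r\alpha_c(M,r)>0$ for each fixed $M$. Second, for each $\theta_0>0$ there is $c>0$ such that $\alpha_c\ge cr^2$ whenever $\theta\ge\theta_0$ and $M$ is large.

These suffice. They show that any sequence with $r\to0$ and $\alpha_c=O(r^3)$ has $M\to\infty$ and $\theta\to0$. Theorem \ref{thm:1} then applies, and minimizing $\alpha_*$ over $M$ gives the corollary.

Suppose that a small angle $\rho$ satisfies
\begin{equation}\label{eq:crude}
F(a)\le(1-c)\mu\ \ \text{for all unit $a$ with }\angle(a,e)=\rho,\qquad \P(|Y|\le\rho\mu)+\rho<\delta .
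\end{equation}
If $\gamma\le c'\mu^2$, Lemmas \ref{lem:unif}(a) and \ref{lem:path}(a) confine $a(x)$, for $x\in\cC_\eps$ and small $\eps$, to the cone of angle $\rho$ around $e$. There $\ip e{a(x)}\ge(1-\rho^2)\mu$. Lemma \ref{lem:path}(c) with $t=\rho\mu$ then shows that there is a basin. Since $\mu\ge M^{-1/2}$ and $\mu\ge\sqrt\theta$, both crude bounds follow once \eqref{eq:crude} is checked in three cases.

\head{(i) Fixed $M$:} We have $|Y|\ge M^{-1/2}$. For $w\perp e$ this gives
\[
F(e+w)=\mu+2\E\big(-\sgn(Y)\ip wv-|Y|\big)_+\le\mu+C_M|w|^4.
\]
Dividing by $\sqrt{1+|w|^2}$ gives the first condition for small $\rho$. The probability in the second vanishes for $\rho<1/M$.

\head{(ii) Large $\theta$:} Write $X=\xi_1\cos\rho+X'$, so that $\E X'^4\le3\sin^4\rho$. For small $\rho$,
\[
\E|X|=\E\max\{\cos\rho,|X'|\}\le\cos\rho+3\sin^4\rho/\cos^3\rho\le1-\rho^2/3 .
\]
Moreover $F(a)\le\sqrt\theta\,\E|X|+1$, and Chebyshev's inequality gives $\P(|Y|\le\rho\mu)\le C/\theta$. So \eqref{eq:crude} holds for some $\rho=\rho(\delta)$ and all $\theta\ge\Theta(\delta)$.

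\head{(iii) $\theta_0\le\theta\le\Theta$ and large $M$:} Taylor's formula around $X^2=1$ gives
\[
\E\psi(\theta X^2)=\psi(\theta)-\theta\psi'(\theta)|a_\perp|^2+2\theta^2\psi''(\theta)\,\E X'^2+O(\rho^3).
\]
Here $|a_\perp|^2+\E X'^2=\sin^2\rho$ and $\kappa\le8(1/M+\rho^4)$. By \eqref{eq:psi} and Lemma \ref{lem:edge}, $F(a)\le\mu-c\rho^2+C\rho^3+C/M$. The binomial formula gives $\P(|Y|\le\rho\mu)\le C(\rho+M^{-1/2})$. Choose $\rho$ small and then $M$ large. \qed

\end{document}
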